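# THE COST OF NOT BRANCHING IN AFFINE DECOMPOSITION ALGORITHMS FOR TWO-STAGE STOCHASTIC PURE INTEGER PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Küçükyavuz gave two decomposition algorithms for two-stage stochastic programs with general integer variables. One uses only affine cuts, and the other also branches. We determine how much branching can save when the cuts are chosen as well as possible. Suppose that the first-stage variables lie in $[0,U]$, and that a bound on the objective is certified by a branching tree with $s$ leaves and one optimality cut per leaf. For large $U$ and $2\le s\le U$, the worst-case number of iterations needed to certify the same bound without branching or auxiliary master variables is $U^{\Theta(1+\log s/\log\log U)}$. The lower bound holds with two scenarios and applies to every run of the cutting plane algorithm of Zhang and Küçükyavuz. The upper bound is an existence result that uses the target bound as an objective cutoff. Its proof also applies to Chvátal–Gomory cuts for deterministic programs, where it improves the exponent in the known quasi-polynomial simulation of branch-and-cut by a factor of order $\log\log U$.

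**Key words.** Two-stage stochastic pure integer programs, parametric Gomory cuts, Benders' decomposition, branch-and-cut, linear decision lists

## 1. Introduction.

We consider two-stage stochastic programs with general integer variables in both stages and a finite set $\Omega$ of scenarios:

$$\min\Big\{c^\top x+\sum_{\omega\in\Omega}f_\omega(x):\ x\in X\Big\},\qquad X:=P_0\cap\mathbb Z^{n_1}. \tag{1.1}$$

The contribution of scenario $\omega$, weighted by its probability $p_\omega$, is

$$f_\omega(x)=p_\omega\min\{g(\omega)^\top y:\ W(\omega)y\le r(\omega)-T(\omega)x,\ y\in\mathbb Z_+^{n_2}\}. \tag{1.2}$$

Throughout, we assume the following.

(A1) The data are rational, and the objective is scaled so that $c$ and all $p_\omega g(\omega)$ are integral.

(A2) $P_0$ is a polytope contained in $[0,U]^{n_1}$, where $U$ is a positive integer.

(A3) Every $f_\omega$ is finite on $X$.

Zhang and Küçükyavuz [16] solve (1.1) by Benders' method, with a master variable $\theta$ for the expected recourse cost. They tighten the subproblems with *parametric Gomory cuts*, each of which is derived from the rows of the master problem and of one scenario. Their Algorithm 1 never branches, whereas their Algorithm 3 generates such cuts within a branch-and-bound tree. Both converge finitely. In their experiments, however, the first solved only two of five instances with five scenarios, while the second solved instances with 200 scenarios.

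They attribute the failures to memory limits and numerical difficulties. We ask whether a gap would remain with exact arithmetic and ideal cuts, and how large it can be.

We let each scenario return *any* affine lower bound that is valid at the integer points of the current master problem. Suppose that a bound on the objective can be certified by branching on first-stage variables, with at most $s$ leaves and one iteration per leaf. Let $\Phi(s,U)$ be the worst-case number of iterations needed to certify it without branching, when the bound may be used as an objective cutoff. Section 2 gives the precise definition. Our main result, Theorem 4.3, is that

$$\Phi(s,U)=U^{\Theta(1+\log s/\log\log U)}\qquad\text{for large } U\text{ and }2\le s\le U. \tag{1.3}$$

In particular, $\Phi(s,s)=s^{\Theta(\log s/\log\log s)}$. The hard instances for this case have two scenarios, and their size is polynomial in $s$ even in unary encoding. Branching solves them with $O(s\log s)$ cuts, and $O(s)$ Chvátal–Gomory cuts solve the deterministic equivalent without branching. The superpolynomial cost arises when decomposition is used without branching.

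The upper bound in (1.3) shows that suitable cuts exist. It is not a running time bound for a particular rule for selecting them. We write $\log$ for the logarithm to base 2.

**1.1. Literature Review.** Gade et al. [10] introduce parametric Gomory cuts for binary first-stage variables, and [16] treats general integer variables. Qi and Sen [12] combine parametric disjunctive cuts with first-stage branching. Van der Laan and Romeijnders [11] show that affine *scaled cuts* recover the convex envelope of the expected recourse function in the limit. Our model includes these cuts. Dey et al. [8] bound the strength of scenario-specific cuts, which is a different question from the number of iterations. Deng and Xie [7] and Qu et al. [13] use cuts that are not affine in $x$, and our lower bound does not cover them.

For deterministic programs, Basu et al. [1] compare branching with cuts derived from variable disjunctions. They show that such cuts are at least as efficient as branching for binary variables, but can be far less efficient for general integer variables. Their separation relies on the restricted family of cuts, whereas we allow every valid affine scenario bound.

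The result closest to our upper bound is due to Fleming et al. [9]. They convert a branching proof [2] of size $s$ in $[0,1]^n$, with coefficients of absolute value at most $C$, into a cutting plane proof of size $s(Cn)^{O(\log s)}$. At each node they remove the side with the smaller subtree one lattice hyperplane at a time. Lifting cuts from faces in this way goes back to Schrijver [14] and Cook et al. [4], and Dadush and Tiwari [6] use it to convert enumerative branching proofs. We use the same ideas. Our additional step resolves about $\log U$ branching decisions in a single sweep.

Our lower bound is a bound on the length of linear decision lists. Turán and Vatan [15] and Chattopadhyay et al. [3] prove such bounds on the Boolean cube by arguments from communication complexity. Our proof works on an integer grid and combines convexity with an entropy estimate.

## 2. Decomposition with Affine Cuts.

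In this section we define the model and relate it to the algorithms of [16]. We then describe the instances used for the lower bounds.

**2.1. Affine Iterations.** Fix an integer $z$. The task is to certify that the optimal value of (1.1) exceeds $z$.

DEFINITION 2.1. *An* affine iteration *on a set $Z\subseteq X$ chooses affine functions $\ell_\omega$, $\omega\in\Omega$, with $\ell_\omega\le f_\omega$ on $Z$. It replaces $Z$ by*

$$\Big\{x\in Z:\ c^\top x+\sum_{\omega\in\Omega}\ell_\omega(x)\le z\Big\}.$$

*We write $\kappa(Z)$ for the least number of successive affine iterations that make $Z$ empty, and put $\kappa(Z)=\infty$ if this is impossible.*

An *affine decomposition algorithm* starts from the master region $P_0\times\mathbb R$ in the variables $(x,\theta)$, with or without the cutoff $c^\top x+\theta\le z$. In each iteration, every scenario returns an affine function $\ell_\omega(x,\theta)$ that is at most $f_\omega(x)$ at all integer points of the current master region. The master problem receives the optimality cut $\theta\ge\sum_\omega\ell_\omega(x,\theta)$. It may also receive any number of inequalities that remove no integer point.

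PROPOSITION 2.2. *Every affine decomposition algorithm needs at least $\kappa(X)$ iterations to remove all integer master points with $c^\top x+\theta\le z$. The same holds for every run of Algorithm 1 of [16]. With the cutoff, some affine decomposition algorithm needs exactly $\kappa(X)$ iterations.*

*Proof.* Let $Z_j$ be the set of $x\in X$ such that $(x,z-c^\top x)$ is feasible for the master problem after $j$ iterations. The functions $\ell_\omega(x,z-c^\top x)$ of the next iteration form an affine iteration that takes $Z_j$ to $Z_{j+1}$. This proves the first claim.

In [16], $\theta$ is the difference of two nonnegative integer variables. We therefore represent $x$ by the master point $(x,\,M+z-c^\top x,\,M)$ for a fixed large integer $M$. First-stage Gomory cuts remove no integer master point. A parametric Gomory cut holds at each integer point of the current master problem combined with any feasible recourse decision for that point. It remains valid as the master region shrinks. By weak duality, the term that scenario $\omega$ contributes to the optimality cut [16, (2.16)] is thus at most $f_\omega$ on $Z_j$. The same argument now applies.

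For the last claim, use the functions of a shortest sequence of affine iterations as the scenario bounds. Under the cutoff, the integer master points project exactly onto the sets of Definition 2.1. □

The upper bound also has a meaning without the cutoff. Suppose that all integer master points have objective value at least $z$. For large $M$, the functions $\ell_\omega(x)-M(c^\top x+\theta-z)$ are valid scenario bounds. Hence $\kappa(X)$ iterations raise the lower bound to at least $z+1$.

**2.2. Branching Trees.** An affine function is *integral* if its coefficients and constant term are integers. A *branching tree* is a rooted binary tree in which each internal node $v$ carries an integral affine function $\psi_v$. The two children of $v$ impose $\psi_v\le0$ and $\psi_v\ge1$. For a leaf $\lambda$, let $P_\lambda$ be the set of points of $P_0$ that satisfy the conditions on the path to $\lambda$.

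The tree has *range* $U$ if $1-U\le\psi_v\le U$ on $P_0$ for every $v$. Replacing $\psi_v$ by $1-\psi_v$ exchanges the two children and preserves the range. A *variable branching tree* uses only functions $x_i-j$ with $0\le j<U$, so it has range $U$.

We define $\Phi(s,U)$ as the supremum of $\kappa(X)$ over all instances satisfying (A1)–(A3) and all $z$ for which some variable branching tree with at most $s$ leaves has $\kappa(P_\lambda\cap X)\le1$ at every leaf. The dimensions and the number of scenarios are unrestricted.

**2.3. Instances with Two Scenarios.** Let $P_0=[-N,N]^{n_1}$ for a positive integer $N$. After a translation, this satisfies (A2) for every $U\ge 2N$. Let $\mathcal D$ be a branching tree that uses only the disjunctions "$x_i\le0$ or $x_i\ge1$". Give each leaf a color in $\{0,1\}$, and give each $x\in X$ the color of its leaf. Let $I_\lambda^0$ and $I_\lambda^1$ index the conditions $x_i\le0$ and $x_i\ge1$ on the path to $\lambda$.

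The instance $\mathrm{SIP}(\mathcal D)$ has $c=0$ and two equally likely scenarios. The subproblem for $\omega\in\{0,1\}$ is

$$\begin{aligned}
\min\quad&2w\\
\text{s.t.}\quad&1-(N+1)(1-y_i)\le x_i\le Ny_i, &&i=1,\dots,n_1,\\
&w+\sum_{i\in I^0_\lambda}y_i+\sum_{i\in I^1_\lambda}(1-y_i)\ge1, &&\lambda\text{ a leaf of color }\omega,\\
&y\in\{0,1\}^{n_1},\quad w\in\mathbb Z_+.
\end{aligned}\tag{2.1}$$

The first constraints force $y_i=1$ if $x_i\ge1$, and $y_i=0$ otherwise. So $f_\omega(x)$ is 1 if $x$ has color $\omega$ and 0 otherwise. The optimal value is 1, and we take $z=0$. After the translation, these instances also satisfy all the assumptions of [16].

A *Chvátal–Gomory (CG) cut* for a polyhedron $P$ is an inequality $\psi\le0$, where $\psi$ is integral affine and $\psi<1$ on $P$.

LEMMA 2.3. *Suppose that $\mathcal D$ has $s$ leaves and depth $\delta$.*

(i) *At each leaf of $\mathcal D$, one affine iteration suffices. Its scenario bounds follow from at most $\delta$ CG cuts in one subproblem.*

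(ii) *The linear relaxation of the deterministic equivalent, with the objective constrained to be at most 0, is made empty by at most $2n_1+s$ CG cuts.*

*Proof.* (i) At a leaf of color $\omega$, take $\ell_\omega=1$ and $\ell_{1-\omega}=0$. In the relaxation of (2.1), $x_i\ge1$ implies $y_i>0$, and $x_i\le0$ implies $y_i<1$. So one CG cut fixes each $y_i$ on the path, and then $w\ge1$.

(ii) The objective constraint gives $w=0$ in both scenarios. The two copies of $y_i$ cannot take the values 1 and 0, since this would require $1\le x_i\le0$. Hence two CG cuts make them equal.

For a node $v$, let $m_v$ be the sum of the terms $y_i$ and $1-y_i$ along the path to $v$, formed as in (2.1). Then $m_\lambda\ge1$ at every leaf. Adding these inequalities for the two children of $v$ gives $2m_v\ge1$, and one CG cut gives $m_v\ge1$. At the root this reads $0\ge1$. □

A *linear decision list* of length $L$ is a sequence of sets $H_j=\{x:\pi_j^\top x>\pi_{j0}\}$, $j=1,\dots,L$, that cover $X$ and have the following property: points of $X$ with the same *position*

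$$\tau(x):=\min\{j:x\in H_j\}$$

have the same color.

LEMMA 2.4. *If $L$ is the least length of a linear decision list for $\mathrm{SIP}(\mathcal D)$, then $L/2\le\kappa(X)\le L$.*

*Proof.* Given a sequence of affine iterations that empties $X$, list the sets $\{\ell_0>0\}$ and $\{\ell_1>0\}$ of each iteration in order. They cover $X$. A point not covered by the sets of earlier iterations has survived those iterations. If it now satisfies $\ell_\omega>0$, then $f_\omega>0$ there, so it has color $\omega$. Thus $L\le2\kappa(X)$.

Conversely, suppose that the points of position $j$ have color $\omega$. In iteration $j$, take $\ell_\omega(x)=\varepsilon(\pi_j^\top x-\pi_{j0})$ and $\ell_{1-\omega}=0$, where $\varepsilon>0$ is small enough that $\ell_\omega\le1$ on $X$. This iteration is valid and removes exactly the points of position $j$. □

EXAMPLE 1. *Let $n_1=2$, and color $x$ by the parity of the number of its positive coordinates. After one branching on $x_1$, the color depends only on whether $x_2\ge1$. The scenario that is charged for $x_2\le0$ can return $(1-x_2)/(N+1)$, and the other can return $x_2/(N+1)$. The sum is positive. So two leaves with one iteration each suffice.*

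*Now take any linear decision list. For an integer $r\ge 0$, let $\mu(r)$ be the least position of a point $x\in X$ with $\|x\|_1\le r$. Suppose that $r\le N-2$, and put $j=\mu(r)$. Choose $e\in\{\pm e_1,\pm e_2\}$ with $\pi_j^\top e=\|\pi_j\|_\infty$, and let $e'\in\{e_1,e_2\}$ be orthogonal to $e$. Then $re\in H_j$, and therefore $H_j$ also contains $(r+1)e$ and $(r+1)e+e'$.*

*These two points have different colors, so one of them has position less than $j$. Hence $\mu(r+2)<\mu(r)$. It follows that $L>N/2$ and $\kappa(X)>N/4$.*

## 3. Replacing Branching by Cuts.

The upper bound uses only three properties of $\kappa$, which it shares with the length of CG proofs. Let $\nu$ assign a value in $\mathbb Z_+\cup\{\infty\}$ to each rational polytope contained in $P_0$. We call $\nu$ a *cut measure* if the following hold for all such polytopes $P,Q$ and every integral affine function $\psi$.

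(M1) $\nu(\emptyset)=0$, and $P\subseteq Q$ implies $\nu(P)\le\nu(Q)$.

(M2) If $\psi<1$ on $P$, then $\nu(P)\le1+\nu(P\cap\{\psi\le0\})$.

(M3) If $\psi\le0$ on $P$, then $\nu(P)\le\nu(P\cap\{\psi=0\})+1+\nu(P\cap\{\psi\le-1\})$.

LEMMA 3.1. *The function $P\mapsto\kappa(P\cap X)$ is a cut measure. So is the least number of successive CG cuts that make $P$ empty.*

*Proof.* In both cases, a sequence of steps that is valid for a set is valid for each of its subsets. This gives (M1). Property (M2) holds for $\kappa$ because no integer point is removed, and it holds for CG cuts by definition.

For (M3), let $F=P\cap\{\psi=0\}$. Take a sequence of affine iterations that empties $F\cap X$, and replace each $\ell_\omega$ by $\ell_\omega+M\psi$. Nothing changes on $F$. For large $M$, the new functions are at most $f_\omega$ at the finitely many other points of $P\cap X$. After these iterations, only points with $\psi\le-1$ remain.

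For CG cuts we use the lifting argument of [14]. If $\chi<1$ on $F$, then $\chi+M\psi<1$ at all vertices of $P$ for a large integer $M$. So $\chi+M\psi\le0$ is a CG cut for $P$, and it agrees with $\chi\le0$ on $F$. After lifting $\nu(F)$ cuts in turn, we have $\psi<0$ on the remaining polytope. One more cut gives $\psi\le-1$. □

LEMMA 3.2. *Let $\nu$ be a cut measure. Let $\phi=\max\{\chi_1,\dots,\chi_J\}$, where the $\chi_j$ are integral affine functions, and suppose that $\phi\le K$ on $P$ for a positive integer $K$. Put $F_{jr}=P\cap\{\phi\le r,\ \chi_j=r\}$. Then*

$$\nu(P)\le\nu(P\cap\{\phi\le0\})+\sum_{r=1}^K\sum_{j=1}^J\big(\nu(F_{jr})+1\big).$$

*Proof.* For $r=K,\dots,1$, apply (M3) successively with $\chi_1-r,\dots,\chi_J-r$. At the start of round $r$, the current polytope is $P\cap\{\phi\le r\}$. The face removed in step $j$ of that round is contained in $F_{jr}$, so (M1) gives the bound. □

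THEOREM 3.3. *Let $P_0$ be a rational polytope and $\nu$ a cut measure. Suppose that a branching tree of range $U$ has $s$ leaves, and that $\nu(P_\lambda)\le t$ at every leaf. If $b\ge2$ and $h\ge0$ are integers with $s\le b^h$, then*

$$\nu(P_0)+1\le(t+1)\,s\,(2^bb^2U^2)^h. \tag{3.1}$$

*In particular, if $U\ge16$, then*

$$\nu(P_0)<(t+1)\,s\,U^{4\lceil\log s/\log\lfloor\log U\rfloor\rceil}. \tag{3.2}$$

*Proof.* Put $A=2^bb^2U^2$. Call a rational polytope $Q\subseteq P_0$ *admissible* for a subtree if, for each leaf of the subtree, imposing the conditions from the root of the subtree to that leaf gives a polytope of measure at most $t$. By (M1), subpolytopes of an admissible polytope are admissible. If an admissible polytope satisfies all conditions on the path to a node, then it is admissible for the subtree at that node.

We show by induction on $h$ that $\nu(Q)+1\le(t+1)sA^h$ whenever $Q$ is admissible for a subtree with $s\le b^h$ leaves. The case $h=0$ is immediate. For $h\ge1$, we may assume that $s>b^{h-1}$.

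Call a node *heavy* if its subtree has more than $b^{h-1}$ leaves, and *light* otherwise. The maximal light subtrees partition the leaves. The bounds given for them by the induction hypothesis therefore sum to

$$\Lambda:=(t+1)sA^{h-1}.$$

Call a node a *fork* if both its children are heavy, and let $B$ be the set of forks. The heavy nodes without heavy children have disjoint sets of leaves, so there are fewer than $b$ of them. Hence $|B|\le b-2$.

*Step 1.* Suppose that $Q$ is admissible and lies on one side of the disjunction at every fork. We claim that

$$\nu(Q)+1\le U\Lambda. \tag{3.3}$$

We descend from the root, keeping a subpolytope of $Q$ that satisfies all conditions on the path so far. At a fork, we move to the side that contains $Q$.

Any other heavy node $v$ has a light child, and we may assume that this child imposes $\psi_v\ge1$. Apply Lemma 3.2 with $\phi=\psi_v$ and $K=U$. Each of the $U$ slices is admissible for the light child. So we can impose $\psi_v\le0$ at a cost of at most $U$ times the bound for that child. We then move to the other child.

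On reaching a light node, we apply its bound once. No maximal light subtree is charged at two different steps, and (3.3) follows.

*Step 2.* Now let $Q$ be any admissible polytope. Apply Lemma 3.2 to

$$\phi=1+\sum_{v\in B}|2\psi_v-1|=\max_{\epsilon\in\{-1,1\}^B}\Big(1+\sum_{v\in B}\epsilon_v(2\psi_v-1)\Big).$$

We have $1\le\phi\le2bU$ on $Q$, so $Q\cap\{\phi\le0\}$ is empty. On a set $F_{\epsilon r}$ the maximum is attained at $\epsilon$. Hence $\epsilon_v(2\psi_v-1)\ge0$ there for every $v\in B$. In other words, for each fork $v$, one of the functions $\psi_v$ and $1-\psi_v$ is at most $1/2$ throughout $F_{\epsilon r}$.

After $|B|$ applications of (M2), Step 1 applies. It gives $\nu(F_{\epsilon r})+1\le|B|+U\Lambda\le bU\Lambda$. Consequently,

$$\nu(Q)+1\le1+2^{b-2}\cdot2bU\cdot bU\Lambda\le A\Lambda.$$

This completes the induction and proves (3.1).

For (3.2), take $b=\lfloor\log U\rfloor\ge4$. Then $b^2\le2^b\le U$, so $A\le U^4$. □

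Theorem 3.3 also covers branch-and-cut proofs with cuts at internal nodes. The cuts along a path can be repeated at its leaf, so $t$ may be taken to be the total number of cuts or iterations.

COROLLARY 3.4. *Let $P_0\subseteq[0,1]^n$ be a rational polytope. Suppose that a branch-and-cut proof with $s$ leaves and $t$ CG cuts shows that $P_0$ has no integer point. If the variables in its disjunctions have integer coefficients of absolute value at most $C$, and $Cn\ge16$, then*

$$(t+1)\,s\,(Cn)^{O(1+\log s/\log\log(Cn))}$$

*CG cuts make $P_0$ empty.*

*Proof.* The extreme values of $\psi_v$ on the cube are integers that differ by at most $Cn$. If one side of a disjunction misses the cube, then the other side contains it, and we delete the disjunction together with the subtree on the empty side. The remaining tree has range $Cn$. Apply Lemma 3.1 and (3.2). □

When $s$, $t$ and $C$ are polynomial in $n$, this gives $n^{O(\log n/\log\log n)}$ cuts, compared with $n^{O(\log n)}$ in [9].

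EXAMPLE 1. *(Continued). Apply Lemma 3.2 to $\phi=1+|2x_1-1|+|2x_2-1|$. The integer points of each set $F_{jr}$ lie in one quadrant, so one iteration removes them. Hence $\kappa(X)=\Theta(N)$. The same argument gives $\kappa(X)=O(2^{n_1}n_1N)$ for every instance $\mathrm{SIP}(\mathcal D)$. To force a higher power of $N$ with these instances, the dimension must grow with $N$.*

## 4. A Matching Lower Bound.

We now nest the construction of Example 1. Fix integers $d\ge2$ and $k\ge1$. Let $V$ be the node set of the complete $2^d$-ary tree with depths $0,\dots,k$, and index the children of each node by $\{0,1\}^d$. Each node $v$ has its own block of first-stage variables $x_v\in\{-N,\dots,N\}^d$.

A point $x$ is *routed* down the tree from the root. At a node $v$ of depth less than $k$, it moves to the child whose index records which coordinates of $x_v$ are positive. If it ends at node $v$, its color is 1 when the first coordinate of $x_v$ is positive, and 0 otherwise.

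Testing the $d$ coordinates of each visited block in order gives a binary branching tree $\mathcal D_{d,k}$. It has $s=2^{d(k+1)}$ leaves, depth $\log s$, and fewer than $s$ variables.

Let $\Sigma=\{0,\pm e_1,\dots,\pm e_d\}\subset\mathbb Z^d$ and $D=|\Sigma|=2d+1$. We regard the elements of $\Sigma^V$ as first-stage vectors. The *density* of a nonempty set $E\subseteq\Sigma^V$ is $|E|/D^{|V|}$. A node $v$ is *balanced* for $E$ if, for each $\alpha\in\Sigma$, at least a fraction $1/(2D)$ of the vectors $\sigma\in E$ have $\sigma_v=\alpha$.

LEMMA 4.1. *If $E$ has density at least $\rho>0$, then at most $2D^2\ln(1/\rho)$ nodes are not balanced for $E$.*

*Proof.* Let $\sigma$ be uniform on $E$, and let $\mathsf H$ denote entropy in natural units. By subadditivity of entropy,

$$\sum_{v\in V}\big(\ln D-\mathsf H(\sigma_v)\big)\le|V|\ln D-\ln|E|\le\ln(1/\rho).$$

By Pinsker's inequality [5], each term on the left is at least twice the square of the total variation distance between the law of $\sigma_v$ and the uniform law on $\Sigma$. This distance exceeds $1/(2D)$ when $v$ is not balanced. □

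THEOREM 4.2. *Let $R\ge2$ be an integer, and suppose that*

$$N\ge2^{k+2}dDR\qquad\text{and}\qquad 2^d>4D^2k\ln\big(2D(R+1)R^k\big). \tag{4.1}$$

*Then every linear decision list for $\mathrm{SIP}(\mathcal D_{d,k})$ has length greater than $R^k$. Consequently, $\kappa(X)>R^k/2$.*

The proof finds $R$ consecutive segments of the list, each of which must handle a large part of the instance below some child of the root. It then repeats the argument within each segment. Lemma 4.1 supplies a child at which the argument can be repeated.

*Proof.* Suppose that $H_1,\dots,H_L$ is a list with $L\le R^k$ and position function $\tau$. Put

$$r_0=2dR,\qquad a_j=(2^j-1)Dr_0,\qquad\eta=\frac1{2D(R+1)R^k}.$$

Then $a_0=0$, $a_{j+1}=2a_j+Dr_0$, and $a_{k+1}<N$. For $q\in\mathbb Z_+$, let $q*E$ denote the set of sums of $q$ elements of $E$, with repetitions allowed. In particular, $0*E=\{0\}$.

A *cell of depth $j$* is a set $S=u+(N-a_j)*E$, together with a node $v$ of depth $j$, such that

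(C1) $u\in a_j*\Sigma^V$;

(C2) $E\subseteq\Sigma^V$ has density at least $\eta^j$, and $v$ is balanced for $E$;

(C3) every point of $S$ is routed through $v$.

By (C1) and (C2), $S\subseteq N*\Sigma^V\subseteq X$. We prove by downward induction on $j$ that every cell of depth $j$ satisfies

$$\max_S\tau-\min_S\tau\ge R^{k-j}. \tag{4.2}$$

Taking $u=0$ and $E=\Sigma^V$ gives a cell of depth 0. For this cell, (4.2) gives $L-1\ge R^k$, a contradiction.

*Step 1: Controlling the block $x_v$.* Fix a cell of depth $j$. Since $v$ is balanced, for each $\alpha\in\Sigma$ we can choose $\sigma^\alpha\in E$ with $\sigma^\alpha_v=\alpha$. By (C1), we can write $u_v=\alpha_1+\dots+\alpha_{a_j}$ with all $\alpha_i\in\Sigma$. For $\xi\in\mathbb Z^d$ with $\|\xi\|_1\le r_0$, define

$$u(\xi)=u+\sum_{i=1}^{a_j}\sigma^{-\alpha_i}+r_0\sum_{\alpha\in\Sigma}\sigma^\alpha+\sum_{l=1}^d\xi_l\,(\sigma^{e_l}-\sigma^0).$$

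The map $\xi\mapsto u(\xi)$ is affine, and $u(\xi)_v=\xi$.

The total coefficient of each $\sigma^\alpha$ is a nonnegative integer, and these coefficients sum to $a_j+Dr_0$. Hence

$$u(\xi)\in u+(a_j+Dr_0)*E\subseteq a_{j+1}*\Sigma^V. \tag{4.3}$$

Put $q=N-a_{j+1}>0$ and $E_0=\{\sigma\in E:\sigma_v=0\}$. Since $a_j+Dr_0+q=N-a_j$, we have

$$u(\xi)+q*E_0\subseteq S\cap\{x:x_v=\xi\}. \tag{4.4}$$

If $j=k$, then $\xi=0$ and $\xi=e_1$ give points of $S$ with different colors. Their positions differ, which proves (4.2) in this case. From now on, assume that $j<k$.

*Step 2: Dividing the list into $R$ segments.* For $i=0,\dots,R$, put $r_i=r_0-2di$. For $\sigma\in E_0$, define

$$\mu_i(\sigma)=\min\{\tau(u(\xi)+q\sigma):\ \xi\in\mathbb Z^d,\ \|\xi\|_1\le r_i\}.$$

Then $\mu_0\le\mu_1\le\dots\le\mu_R$. Let $\sigma$ be uniform on $E_0$, and let $\beta_i$ be the least integer such that

$$\Pr[\mu_i(\sigma)\le\beta_i]\ge\frac{i+1}{R+1}.$$

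Each $\beta_i$ is a value of $\mu_i$, and hence a value of $\tau$ on $S$. It therefore suffices to prove that $\beta_i-\beta_{i-1}\ge R^{k-j-1}$ for $i=1,\dots,R$.

Fix such an $i$. By minimality, $\Pr[\mu_{i-1}(\sigma)<\beta_{i-1}]<i/(R+1)$. So more than a fraction $1/(R+1)$ of $E_0$ satisfies both $\mu_{i-1}\ge\beta_{i-1}$ and $\mu_i\le\beta_i$. Since $\mu_i$ takes at most $L$ values, there are an index $p\le\beta_i$ and a set $E'\subseteq E_0$ such that

$$|E'|\ge\frac{|E_0|}{(R+1)L},\qquad \mu_{i-1}\ge\beta_{i-1}\ \text{ and }\ \mu_i=p\ \text{ on }E'. \tag{4.5}$$

Because $|E_0|\ge|E|/(2D)$ and $L\le R^k$, the density of $E'$ is at least $\eta^{j+1}$.

*Step 3: Reaching many children within one segment.* The function $\xi\mapsto\pi_p^\top u(\xi)$ is affine. Let $\gamma\in\mathbb R^d$ be its gradient, and choose $e\in\{e_l,-e_l\}$, for some $l$, with $\gamma^\top e=\|\gamma\|_\infty$. The point $r_ie$ maximizes $\gamma^\top\xi$ subject to $\|\xi\|_1\le r_i$. As $\mu_i=p$ on $E'$, it follows that

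$$u(r_ie)+q\sigma\in H_p\qquad\text{for all }\sigma\in E'.$$

For each $\epsilon\in\{0,1\}^d$ with $\epsilon_l=0$, put $\xi^\epsilon=(r_i+d)e+\epsilon$. Then

$$\gamma^\top\xi^\epsilon\ge r_i\|\gamma\|_\infty\qquad\text{and}\qquad\|\xi^\epsilon\|_1\le r_i+2d=r_{i-1}.$$

Let $\sigma\in E'$. The first inequality places $u(\xi^\epsilon)+q\sigma$ in $H_p$. By the second inequality and (4.5), the position of this point is at least $\beta_{i-1}$. So the point lies in the convex set

$$H_p\setminus\bigcup_{p'<\beta_{i-1}}H_{p'}.$$

Every point of $S^\epsilon:=u(\xi^\epsilon)+q*E'$ is an average of $q$ such points, and therefore lies in the same convex set. Hence

$$\beta_{i-1}\le\tau\le\beta_i\qquad\text{on }S^\epsilon. \tag{4.6}$$

By (C3) and (4.4), all points of $S^\epsilon$ are routed through the same child of $v$. The $2^{d-1}$ choices of $\epsilon$ give distinct children.

*Step 4: Choosing a child.* The density of $E'$ is at least $\eta^k$. By Lemma 4.1 and (4.1), the number of nodes that are not balanced for $E'$ is at most

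$$2D^2k\ln(1/\eta)<2^{d-1}.$$

So one of the children from Step 3 is balanced for $E'$. By (4.3), the corresponding set $S^\epsilon$ is a cell of depth $j+1$. The induction hypothesis and (4.6) give $\beta_i-\beta_{i-1}\ge R^{k-j-1}$.

This proves (4.2), and with it the bound on $L$. The bound on $\kappa(X)$ follows from Lemma 2.4. □

THEOREM 4.3. *There are absolute constants $c_1,c_2>0$ and $U_0$ such that, for all integers $U\ge U_0$ and $2\le s\le U$,*

$$U^{c_1(1+\log s/\log\log U)}\le\Phi(s,U)\le U^{c_2(1+\log s/\log\log U)}.$$

*The lower bound is attained by instances with two scenarios, $O(s)$ variables and constraints, and data of absolute value $O(U)$. On these instances, every run of Algorithm 1 of [16] needs at least that many iterations before its lower bound becomes positive.*

*Proof.* The upper bound follows from Lemma 3.1 and (3.2), with $t=1$ and $s\le U$.

For the lower bound, put

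$$N=\lfloor U/2\rfloor,\qquad R=\lfloor\sqrt U\rfloor,\qquad d=\lceil4\log\log U\rceil,\qquad k=\lfloor(\log s)/d\rfloor-1.$$

If $k\le0$, then $\log s<2d$. Example 1 uses only two leaves and gives $\Phi(s,U)>N/4$, which suffices.

Suppose that $k\ge1$. Then $d(k+1)\le\log s\le\log U$, so $\mathcal D_{d,k}$ has at most $s$ leaves. By Lemma 2.3(i), one iteration suffices at each leaf.

We check (4.1) for large $U$. Since $2^{k+1}\le U^{1/d}$, we have $2^{k+2}dDR\le U^{1/2+o(1)}\le N$. The right-hand side of the second condition is $O(d^2k^2\log U)=O(\log^3U)$, whereas $2^d\ge\log^4U$. These estimates are uniform in $s$.

Theorem 4.2 now gives $\Phi(s,U)>R^k/2$. Since $k\ge\max\{1,(\log s)/(3d)\}$, the lower bound follows. The size of the instances can be read from (2.1), and the last assertion follows from Proposition 2.2. □

The lower bound also holds for a multi-cut master problem with variables $\theta_0,\theta_1$. Suppose that scenario $\omega$ may add any linear inequality that is valid for the current integer master points with $\theta_\omega\ge f_\omega(x)$. On the slice $\theta_0=\theta_1=0$, such an inequality removes only points of color $\omega$. The inequalities that empty this slice therefore form a linear decision list, and the same bounds apply to their number.

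## 5. Conclusion.

For large $U$ and $2\le s\le U$, we have determined the worst-case cost of replacing $s$ leaves of a branching tree by affine scenario cuts, up to a constant factor in the exponent. The cost is superpolynomial even with two scenarios and polynomially bounded data. Neither exact arithmetic nor stronger affine scenario cuts can remove it. The short branch-and-cut proofs use suitably chosen branching decisions, and we do not claim that the particular branching rule of [16] finds them.

Three questions remain open here.

1. Theorem 3.3 holds for all $s$, but our lower bound does not determine the exponent when $U$ is fixed and $s$ grows.
2. The lower bound does not cover master problems with auxiliary variables, such as a binary expansion of $x$.
3. We do not know whether (3.2) is tight for unrestricted CG cuts. By Theorem 4.3, improving the order of its exponent would require a property of these cuts beyond (M1)–(M3).
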